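# TRUNCATE AND STAY ON COURSE: NEAR-OPTIMAL LOW-RANK REDISTRIBUTION FOR LIPSCHITZ FEDERATED TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact aggregation in federated low-rank adaptation (LoRA) produces updates whose rank grows with the number of clients. Truncation keeps broadcasts small, but its errors feed back into training. We study how closely truncated training can follow the run that exact aggregation would have produced. Assume that each round is a $\rho$-Lipschitz map of the weights in the Frobenius norm. Let OPT be the least total squared error with which rank-$r$ updates, chosen in hindsight, can describe the exact run. For $\delta\in(0,1]$, we give a deterministic rule with broadcasts of rank $O(\delta^{-1}r\log^{10}d)$, where $d$ is the smaller dimension of the layer. Its total squared distance from the exact run over $T$ rounds is at most $3\,\mathrm{OPT}\sum_{t<T}((1+\delta)\rho^2)^t$. Conversely, for $2\le r\le k\le d/2$, adversarial losses that vary between rounds force every rank-$k$ redistribution rule to incur at least $\frac12\mathrm{OPT}\sum_{t<T}((1+\frac{r}{12k})\rho^2)^t$. For contractive rounds, $\rho=1-\gamma$, rank $r/\gamma$ is therefore the threshold, up to logarithmic factors, between a guarantee uniform in time and worst-case exponential divergence. The upper bound places no restriction on the number of clients, their heterogeneity or the rank of the weights.

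## 1 INTRODUCTION

LoRA (Hu et al., 2021) fine-tunes an $m\times n$ layer by adding a product $BA^\top$ of rank $r$ to its pretrained weight. The two modules contain only $r(m+n)$ numbers, which suits federated learning. The difficulty is that the average of $C$ such products can have rank $rC$.

Existing methods respond in three ways. FedIT (Zhang et al., 2024) averages the modules separately and accepts an inexact product. FLoRA (Wang et al., 2024) and FedEx-LoRA (Singhal et al., 2025) aggregate exactly and pay for large broadcasts. TFLoRA, introduced in *Truncate without Fear*, aggregates exactly and then truncates by SVD. That paper bounds the error of a single truncation by a term of second order in the step size, and derives convergence to a stationary point of the modules. Later analyses keep a truncation or reconstruction error as a separate quantity (Jeon et al., 2026; Qiao et al., 2026).

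These results leave open whether truncated training behaves like training with exact aggregation. It cannot do so if no sequence of low-rank broadcasts describes the exact run well. We ask whether this is the only obstacle:

> If the exact run could have been transmitted at rank $r$ per round, can a server reproduce it with low-rank broadcasts, without ever seeing it?

After the first truncation, the clients train from different weights. Every later aggregate is then contaminated by the server's own errors.

Three lines of work come close to this question.

- **Error feedback** handles low-rank compression (Vogels et al., 2019; Stich & Karimireddy, 2020; Berg Thomsen et al., 2026). Its general guarantees depend on the worst-case quality of the compressor, here $k/\min\{m,n\}$. Sahu et al. (2021) identify total squared error as the quantity to minimize, but remove the feedback in order to optimize it. Low-recourse approximation (Woodruff & Zhou, 2026) also takes its input stream as given.
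- **Dynamical low-rank approximation** compares truncated and exact trajectories (Koch & Lubich, 2007; Kieri et al., 2016). Its robust error bounds assume that the dynamics are nearly tangent to a manifold of fixed rank.
- **Iterative thresholding** competes with a fixed rank-$r$ matrix at a rank of roughly $r$ times the condition number (Liu & Barber, 2020; Axiotis & Sviridenko, 2022). Our comparator moves, and can reach full rank after $\min\{m,n\}/r$ rounds.

In this work, we answer the question for Lipschitz training rounds. Our contributions are as follows.

1) We construct a redistribution rule whose truncations, in total, barely increase the distance to any sequence with low-rank increments (Lemma 2.3). At rank $k=\tilde O(r/\delta)$, it costs a factor $1+\delta$ in the squared Lipschitz constant of a round (Theorem 2.4).

2) We prove that a factor $1+\Omega(r/k)$ is unavoidable when the losses may vary between rounds and $2\le r\le k\le\min\{m,n\}/2$ (Theorem 3.1). We also show that two natural truncation rules fail even at rank $\min\{m,n\}/2$ (Proposition 2.1).

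3) When the aggregate is an average of client weights, a randomized implementation also compresses the uploads, on average over the rounds and with several exchanges per round (Theorem 2.5).

## 2 PROPOSED APPROACH

Let $d=\min\{m,n\}\ge2$. We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_p$ for the Frobenius, spectral and Schatten norms. The rank-$s$ truncated SVD is $[M]_s$, and $\mathrm{tail}_s(M)=\|M-[M]_s\|_F$. Singular values with index above $d$ are zero. Sequences vanish at negative indices. For a horizon $T$, we set
$$\langle U,V\rangle=\sum_{0\le t<T}\mathrm{tr}(U_t^\top V_t),\qquad \|V\|^2=\langle V,V\rangle .$$

**Setting.** In round $t\ge0$, the clients start from adapter weights $Y_{t-1}$ and train locally. Exact aggregation gives $W_t=\Phi_t(Y_{t-1})$. The map $\Phi_t$ includes the participating clients, their minibatches and their local steps.

A *rank-$k$ rule* sees only $W_0,\dots,W_t$ and chooses $Y_t$ with $\mathrm{rank}(Y_t-Y_{t-1})\le k$. The difference is broadcast as a pair of modules, which the clients merge into their weights. The *exact run* is
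$$W^\circ_t=\Phi_t(W^\circ_{t-1}).$$

A *rank-$r$ schedule* is any sequence $X$ with $\mathrm{rank}(X_t-X_{t-1})\le r$ for all $t$. Our benchmark is
$$\mathrm{OPT}_r(V)=\inf\{\|V-X\|^2: X\text{ is a rank-}r\text{ schedule}\}.$$
It includes every chain of merged rank-$r$ adapters and every sequence of adapters of rank at most $r/2$, chosen with full knowledge of $V$.

Put $h=\lceil\log_2d\rceil+1$ and $p=2h$. For $0\le j<h$, the *level-$j$ blocks* of rounds are $I_{j,l}=[l2^j,(l+1)2^j)$, $l\ge0$. Our rule, Algorithm 1, has three components.

**Relaying a sequence at low rank.** The subroutine $\mathrm{RELAY}_{b,\theta}$ converts a sequence $V$, online, into a sequence $\hat V$ with low-rank increments. It adapts the dyadic rebuilding technique of Bentley & Saxe (1980). For $\theta\in\{0,\frac12\}$, define
$$D_{0,l}=V_l-V_{l-1},\qquad D_{j,l}=\theta D_{j-1,2l-1}+D_{j-1,2l}+(1-\theta)D_{j-1,2l+1}.$$
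For $\theta=\frac12$, $D_{j,l}$ is the mean of $V$ on $I_{j,l}$ minus its mean on the preceding block. For $\theta=0$, it is the difference of the last values in these blocks. Let $\hat D_{j,l}=[D_{j,l}]_{b2^j}$, and for $j\ge1$ let
$$K_{j,l}=\hat D_{j,l}-\theta\hat D_{j-1,2l-1}-\hat D_{j-1,2l}-(1-\theta)\hat D_{j-1,2l+1}.$$
In round $t$, the relay adds $\hat D_{0,t}$ to its output. Each $K_{j,l}$ has rank at most $3b2^j$, and is added during $I_{j,l+1}$ at $3b$ singular components per round. Thus $\hat V$ is a rank-$3bh$ schedule.

**Correcting persistent residuals.** Relaying $W$ gives a rough prediction $P$, whose errors training could amplify. We therefore monitor the residual $e_t=W_t-Y_t$. At each level, we accumulate it in a matrix $G$ and keep the running maximum $\Lambda$ of $\|G\|_p$. We then move the weights in the direction
$$q(G,\Lambda)=\Lambda^{2-p}\,G(G^\top G)^{p/2-1},\qquad q(0,0)=0 .$$
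This is a $p$-norm online learning step (Gentile, 2003), normalized by a running maximum as in pathwise proofs of Doob's inequality (Acciaio et al., 2013). Its small singular components change slowly, so it can be relayed accurately.

**Flattening the residual.** Finally, we send the leading part of what remains. Let $\mathrm{soft}_R(M)$ replace each singular value $\sigma$ of $M$ by $\max\{\sigma-\sigma_R(M),0\}$. The result has rank below $R$, and the $R$ largest singular values of $M-\mathrm{soft}_R(M)$ are equal.

---

**Algorithm 1:** Stabilized redistribution

**Input:** Rank $r\ge1$ and accuracy $\delta\in(0,1]$.

Set $\alpha=c_1rh^3/\delta$ and $R=\lceil c_2\alpha h^5\rceil$, for sufficiently large absolute constants $c_1,c_2$.

**for** $t=0,1,\dots$ **do**

1. Obtain $W_t$. Feed it to $\mathrm{RELAY}_{2r,1/2}$, and call the output $P_t$.
2. For each level $j$ at which a block begins, reset $G_j=0$ and $\Lambda_j=0$.
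3. Feed $Q_t=\alpha\sum_{j<h}q(G_j,\Lambda_j)$ to $\mathrm{RELAY}_{2Rh,0}$, and call the output $\hat Q_t$.
4. Set $S_t=\mathrm{soft}_R(W_t-P_t-\hat Q_t)$ and $Y_t=P_t+\hat Q_t+S_t$. Broadcast $Y_t-Y_{t-1}$.
5. With $e_t=W_t-Y_t$, update $G_j\leftarrow G_j+e_t$ and then $\Lambda_j\leftarrow\max\{\Lambda_j,\|G_j\|_p\}$ for every $j$.

---

Algorithm 1 is a deterministic rank-$k$ rule with
$$k=6rh+6Rh^2+2R=O(\delta^{-1}r\log^{10}d).\tag{1}$$

### 2.1 COMPARING REDISTRIBUTION MECHANISMS

Two simpler rules suggest themselves. *Adapter truncation*, $Y_t=[W_t]_k$, is the redistribution step of TFLoRA. *Update truncation*, $Y_t=Y_{t-1}+[W_t-Y_{t-1}]_k$, compresses the aggregated displacement before merging it, as in Chen et al. (2026). The second rule minimizes the current truncation error in every round.

**Proposition 2.1.** *Let $1\le k\le d/2$.*

*(i) There are constant maps $\Phi_t$ with $\mathrm{OPT}_1(W^\circ)=0$ on which adapter truncation has $\|Y_t-W_t^\circ\|_F\ge1$ for all $t\ge k$.*

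*(ii) There are $0.9$-Lipschitz maps $\Phi_t$, each a gradient step on a strongly convex quadratic, for which $W^\circ_t=0$ for all $t\ge4$, while update truncation has $\|Y_t\|_F\ge1.1^t$.*

Optimal truncation in each round can thus make stable training diverge, even at half of full rank.

### 2.2 TRAJECTORY ANALYSIS

We make one assumption on training.

**Assumption 2.2.** (Lipschitz Rounds) For all $t,Y,Y'$, we have $\|\Phi_t(Y)-\Phi_t(Y')\|_F\le\rho\|Y-Y'\|_F$.

For example, let each client take $K$ gradient steps on the weights, of size $\eta\le1/L$, on $L$-smooth minibatch losses, and let the server average the results. Then we may take:

- $\rho=(1-\eta\mu)^K$ for $\mu$-strongly convex losses;
- $\rho=1$ for convex losses;
- $\rho=(1+\eta L)^K$ in general, including clients that train a fresh module $B$ against a frozen orthonormal $A$.

None of these requires bounded gradients or similar clients.

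Projection onto a convex set never increases the distance to a point of that set. Rank-$r$ schedules do not form a convex set, and our rule cannot see the future. The key lemma recovers the projection property approximately.

**Lemma 2.3.** *For every input sequence $W$, every sequence $V$ and every horizon, Algorithm 1 satisfies*
$$\|Y-V\|^2\le(1+\delta)\|W-V\|^2+3\,\mathrm{OPT}_r(V).$$

The first coefficient must be close to one, because training compounds it. To see where it comes from, fix a schedule $X$ and expand
$$\|W-X\|^2=\|e\|^2+\|Y-X\|^2+2\langle e,Y-X\rangle .\tag{2}$$
The contribution $\langle e,P-X\rangle$ can be very negative only if the residuals have large spectral norm when summed over blocks. In that case $\langle e,Q\rangle$ is large and positive, and compensates for it.

Taking $V=W^\circ$ leads to the main result.

**Theorem 2.4.** *Under Assumption 2.2, Algorithm 1, whose broadcast rank is given by (1), satisfies for every $T$*
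$$\|Y-W^\circ\|^2\le3\,\mathrm{OPT}_r(W^\circ)\sum_{t<T}\big((1+\delta)\rho^2\big)^t .$$
*In particular, if $\rho=1-\gamma$ with $\gamma\in(0,1]$ and $\delta=\gamma$, then rank $O(\gamma^{-1}r\log^{10}d)$ gives*
$$\|Y-W^\circ\|^2\le\frac3\gamma\,\mathrm{OPT}_r(W^\circ)\qquad\text{for every }T.$$

The benchmark depends only on the exact run, which the algorithm never computes. The guarantee holds along every realization, even if the maps depend on earlier broadcasts.

When clients upload LoRA modules, the server knows $W_t$. The next result covers local updates of arbitrary rank.

**Theorem 2.5.** *Let Assumption 2.2 hold, and suppose $W_t=\frac1C\sum_cW_t^c$, where client $c$ holds $W_t^c$. Fix $T$ and $\beta\in(0,1)$. A randomized implementation of Algorithm 1 satisfies Theorem 2.4 at horizon $T$ with probability at least $1-\beta$. Each client sends and receives*
$$O\big(k\log^3d\,\log(Td/\beta)\big)$$
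*vectors of length $m$ or $n$ per round on average, with $k$ as in (1). Clients train once per round, store dense matrices, and answer several batches of matrix–vector queries.*

## 3 LOWER BOUND

The form of Theorem 2.4 is forced.

**Theorem 3.1.** *Let $2\le r\le k\le d/2$, $\rho>0$ and $T\ge1$. Against any rank-$k$ rule, possibly randomized, an adversary who sees the earlier broadcasts can choose $\rho$-Lipschitz maps such that $\mathrm{OPT}_r(W^\circ)\le2k$ always, and*
$$\mathbb E\|Y-W^\circ\|^2\ge k\sum_{t<T}\Big(\big(1+\tfrac{r}{12k}\big)\rho^2\Big)^t .$$
*Each map is a unit gradient step on a quadratic whose Hessian has eigenvalues in $[1-\rho,1+\rho]$. Against a deterministic rule, the maps can be fixed in advance.*

Take $\rho=1-\gamma$ in this range of parameters. If $k\le r/(100\gamma)$, the base of the power is at least
$$\Big(1+\frac r{12k}\Big)\Big(1-\frac r{50k}\Big)\ge1+\frac r{20k}.$$
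The error then grows exponentially while OPT stays bounded. Hence the rank $\tilde O(r/\gamma)$ in Theorem 2.4 is optimal up to its logarithmic factor.

For every $k$ in the range, the limit of the sum is at least $1/(2\gamma)$. The factor $3/\gamma$ is therefore optimal up to an absolute constant.

## 4 CONCLUSION

For Lipschitz training rounds, following exact aggregation at rank $k$ against a rank-$r$ benchmark costs a factor $1+\tilde\Theta(r/k)$ per round in the worst case, once $k/r$ exceeds a polylogarithm of $d$ and while $2\le r\le k\le d/2$. Contractive training absorbs this cost at a rank of about $r/\gamma$.

The result is asymptotic. We have not optimized the factor $\log^{10}d$, which is too large for present layer sizes, and we report no experiments. The lower bound uses changing losses, so a single fixed loss may allow a smaller rank. Assumption 2.2 also excludes optimizers such as Adam that carry state between rounds, although Lemma 2.3 applies to their outputs.

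## A PROOF OF PROPOSITION 2.1

We first record how to realize two prescribed transitions by one training round.

**Lemma A.1.** *If $\|A-A'\|_F\le\rho\|B-B'\|_F$, there is a $\rho$-Lipschitz map with $\Phi(B)=A$ and $\Phi(B')=A'$. It can be taken to be a unit gradient step on a quadratic with Hessian eigenvalues in $[1-\rho,1+\rho]$.*

*Proof.* A suitable multiple of a reflection of matrix space is a self-adjoint operator $\mathcal H$, of norm at most $\rho$, that sends $B-B'$ to $A-A'$. Set $\Phi(Y)=A'+\mathcal H(Y-B')$. Then $Y-\Phi(Y)$ is the gradient of a quadratic with Hessian $\mathrm{Id}-\mathcal H$. □

For (i), let $\Phi_t$ be constant, equal to the diagonal matrix whose first $\min\{t+1,k+1\}$ diagonal entries are one and whose other entries are zero. The exact run is a rank-one schedule. From round $k$ on, its distance from every rank-$k$ matrix is at least one.

For (ii), let $\Pi_0,\Pi_1$ be diagonal zero–one matrices with disjoint supports of size $k$. Put $\lambda=1.1$ and
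$$W_t=(-1)^{\lfloor t/2\rfloor}\lambda^t\,\Pi_{t\bmod2}\qquad(t\ge0).$$
On this input, update truncation gives $Y_t=W_t+W_{t-1}$. Indeed, by induction,
$$W_t-Y_{t-1}=(W_t-W_{t-2})-W_{t-1}.$$
The first term has $k$ singular values of size at least $\lambda^t$. The second has disjoint support and singular values at most $\lambda^{t-1}$. Truncation therefore keeps exactly the first term.

Set $W^\circ_t=(1-u_t)W_t$, where $(u_t)=(0,0,0.7,0.9,1,1,\dots)$. Use constant maps in rounds 0 and 1. For $t\ge2$, the condition $\|W_t-W^\circ_t\|_F\le0.9\|Y_{t-1}-W^\circ_{t-1}\|_F$ reads
$$1.21\,u_t\le0.9\sqrt{1+1.21\,u_{t-1}^2}.$$
It holds for each consecutive pair, so Lemma A.1 supplies the maps. □

## B TRAJECTORY PROOF

Fix $T$. The symbol $\lesssim$ hides absolute constants that do not depend on $c_1,c_2$. To cover Theorem 2.5 as well, we allow the following approximations in Algorithm 1.

- **(P1)** Each $\hat D_{j,l}$ has rank at most $b2^j$, and $\|D_{j,l}-\hat D_{j,l}\|_F\le2\,\mathrm{tail}_{b2^j}(D_{j,l})$.
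- **(P2)** Step 5 replaces $\|G_j\|_p$ by a number between $\|G_j\|_p$ and $2^{1/p}\|G_j\|_p$.
- **(P3)** $\mathrm{rank}(S_t)\le R$, $\langle e_t,S_t\rangle\ge0$, and $R\|e_t\|_{\rm op}^2\le5\|e_t\|_F^2$.

The exact algorithm satisfies all three.

For a block $I$ meeting $[0,T)$, let $\Lambda_I$ be its normalizer after its last round before $T$. Put
$$\mathcal M=\sum_I\Lambda_I^2,$$
where the sum runs over all levels. We repeatedly use $d^{2/p}\le2$.

**Lemma B.1.** *The output of $\mathrm{RELAY}_{b,\theta}$ satisfies*
$$\|V-\hat V\|^2\lesssim h\sum_{I_{j,l}\subseteq[0,T)}2^j\,\mathrm{tail}_{b2^j}(D_{j,l})^2 .$$

*Proof.* Let $E_{j,l}=D_{j,l}-\hat D_{j,l}$. Since $2^{h-1}\ge d$, we have $E_{h-1,l}=0$. The recursion for $D$ gives
$$K_{j,l}=\theta E_{j-1,2l-1}+E_{j-1,2l}+(1-\theta)E_{j-1,2l+1}-E_{j,l}.\tag{3}$$
Fix $t<T$. Put $n_0=t+1$ and $n_j=\lfloor t/2^j\rfloor$ for $j\ge1$. Let $U_j$ be the part of $K_{j,n_j-1}$ not yet added, so $\|U_j\|_F\le\|K_{j,n_j-1}\|_F$. Summing (3), we obtain
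$$\begin{aligned}V_t-\hat V_t&=\sum_{l<n_0}E_{0,l}-\sum_{j\ge1}\sum_{l<n_j}K_{j,l}+\sum_{j\ge1}U_j\\&=\sum_{j<h-1}\Big(\theta E_{j,2n_{j+1}-1}+\sum_{2n_{j+1}\le l<n_j}E_{j,l}\Big)+\sum_{j\ge1}U_j .\end{aligned}$$
Because $0\le n_j-2n_{j+1}\le2$, this identity, (3) and Cauchy–Schwarz give
$$\|V_t-\hat V_t\|_F^2\lesssim h\sum_j\sum_{n_j-5\le l<n_j}\|E_{j,l}\|_F^2 .$$
Every nonzero term comes from a block inside $[0,T)$, and occurs for at most $5\cdot2^j$ values of $t$. Sum over $t$ and apply (P1). □

The next lemma shows that correlation with a schedule requires large block sums.

**Lemma B.2.** *Every rank-$r'$ schedule $Z$, with $r'\ge1$, satisfies $\langle e,Z\rangle\le2\sqrt{r'\mathcal M}\,\|Z\|$.*

*Proof.* Extend $e$ beyond the horizon by zero, and extend $Z$ by reflection, $Z_{T+t}=Z_{T-1-t}$ for $t\ge0$. The extension is a finitely supported rank-$r'$ schedule with squared norm $2\|Z\|^2$.

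Let $\mathcal A_j$ average a sequence over level-$j$ blocks. These are nested orthogonal projections. Hence the sequences
$$H_j=(\mathcal A_j-\mathcal A_{j+1})Z\quad(j<h-1),\qquad H_{h-1}=\mathcal A_{h-1}Z$$
are orthogonal and sum to $Z$.

Each $H_j$ has a constant value $H_{j,l}$ on $I_{j,l}$, of rank at most $2r'2^j$. For $j<h-1$, this holds because the value is a linear combination of the increments of $Z$ inside one level-$(j+1)$ block. For $j=h-1$, it follows from $d\le2^j$.

The sum of $e$ over a block $I$ has spectral norm at most $\Lambda_I$. Duality of the spectral and nuclear norms now yields
$$\langle e,Z\rangle\le\sum_{I_{j,l}\cap[0,T)\ne\emptyset}\Lambda_{I_{j,l}}\sqrt{2r'2^j}\,\|H_{j,l}\|_F\le\sqrt{2r'\mathcal M}\cdot\sqrt2\,\|Z\| .\qquad\square$$

The correction gains from the same block sums.

**Lemma B.3.** $\langle e,Q\rangle\ge\alpha\mathcal M/8-20\alpha h^2\|e\|^2/R$.

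*Proof.* We use the smoothness inequality of Ball et al. (1994): for $p\ge2$, the function $u(G)=\frac12\|G\|_p^2$ satisfies
$$u(G+H)\le u(G)+\langle\nabla u(G),H\rangle+\tfrac{p-1}2\|H\|_p^2 .$$
Define
$$\varphi_\Lambda(x)=\int_0^x s\min\{1,s/\Lambda\}^{p-2}\,ds,\qquad\varphi_0(x)=x^2/2.$$
Its derivative in $x$ is $(p-1)$-Lipschitz. Direct differentiation gives
$$-\partial_\Lambda\varphi_\Lambda(x)=\tfrac{p-2}p\,\Lambda\min\{1,x/\Lambda\}^p\ge\Lambda/4\qquad\text{for }0<\Lambda\le2^{1/p}x.\tag{4}$$

Consider one round at one level. Let $(G,\Lambda)$ be the state before step 5 and $(G',\Lambda')$ the state after it. Put $x=\|G\|_p\le\Lambda$ and $x'=\|G'\|_p$. We have $q(G,\Lambda)=(x/\Lambda)^{p-2}\nabla u(G)$, read as zero when $G=0$. Also $\frac12(x'^2-x^2)\ge x(x'-x)$ and $|x'-x|\le\|e_t\|_p$. Therefore
$$\begin{aligned}\langle e_t,q(G,\Lambda)\rangle&\ge\varphi_\Lambda'(x)(x'-x)-\tfrac p2\|e_t\|_p^2\\&\ge\varphi_\Lambda(x')-\varphi_\Lambda(x)-p\|e_t\|_p^2 .\end{aligned}$$
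If $\Lambda'>\Lambda$, then $\Lambda'\le2^{1/p}x'$ by (P2). So in every case (4) gives
$$\varphi_\Lambda(x')\ge\varphi_{\Lambda'}(x')+(\Lambda'^2-\Lambda^2)/8.$$
Telescoping over a block $I$ and using $\varphi\ge0$, the inner products sum to at least
$$\Lambda_I^2/8-p\sum_{t\in I,\,t<T}\|e_t\|_p^2.$$
By (P3), $\|e_t\|_p^2\le2\|e_t\|_{\rm op}^2\le10\|e_t\|_F^2/R$. Sum over all blocks at the $h$ levels and multiply by $\alpha$. □

It remains to show that little of this gain is lost when $Q$ is relayed.

**Lemma B.4.** $\|Q-\hat Q\|^2\lesssim\alpha^2h^5\big(h\|e\|^2/R^2+\mathcal M/R\big)$.

*Proof.* **Step 1: splitting $q$.** Let $1\le s\le d$ and $a=s^{-1/p}$, so that $a^{p-2}\le2/s$. For $\|G\|_p\le\Lambda$, define $q_s(G,\Lambda)$ by applying
$$g_\Lambda(\sigma)=\Lambda\min\{\sigma/\Lambda,a\}^{p-1}$$
to the singular values of $G$, with $q_s(0,0)=0$. Since $\sum_i(\sigma_i/\Lambda)^p\le1$, at most $s$ singular values exceed $a\Lambda$. Thus $q-q_s$ has rank at most $s$. Moreover,
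$$\sum_i\min\{\sigma_i/\Lambda,a\}^{2p-2}\le a^{p-2}\le2/s,\qquad\text{so}\qquad\|q_s(G,\Lambda)\|_F\le\Lambda\sqrt{2/s}.\tag{5}$$

The function $g_\Lambda$ vanishes at zero and is $(2p/s)$-Lipschitz. The induced matrix map has the same Lipschitz constant in the Frobenius norm. To see this, extend $g=g_\Lambda$ oddly, apply it to symmetric dilations, and use
$$\|g(A)-g(B)\|_F^2=\sum_{i,j}\big(g(\lambda_i)-g(\mu_j)\big)^2\langle v_i,w_j\rangle^2,$$
where $(\lambda_i,v_i)$ and $(\mu_j,w_j)$ are the eigenpairs of the symmetric matrices $A$ and $B$.

We also have $|\partial_\Lambda g_\Lambda(\sigma)|\le p\min\{\sigma/\Lambda,a\}^{p-1}$ almost everywhere. Change first $\Lambda$ and then $G$. By (5), for $\Lambda'\ge\Lambda$ and $\|G'\|_p\le\Lambda'$,
$$\|q_s(G',\Lambda')-q_s(G,\Lambda)\|_F\le p\sqrt{2/s}\,(\Lambda'-\Lambda)+\frac{2p}s\|G'-G\|_F .\tag{6}$$

**Step 2: one pair of levels.** Fix a correction level $j$. Write $q^j_t$ for its summand in step 3 of round $t$, and $\Lambda(t)$ for the normalizer used there. Fix a relay level $i$ and put $s=R2^i$. For $I_{i,l}\subseteq[0,T)$, let
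$$v=l2^i-1,\qquad w=v+2^i,\qquad \tau_{i,l,j}=\mathrm{tail}_{2s}(q^j_w-q^j_v).$$
If $s>d$, this tail is zero. Otherwise, it is at most the Frobenius norm of the difference of the two $q_s$ parts.

If $v$ and $w$ lie in the same level-$j$ block, the accumulators differ by $\sum_{v\le t<w}e_t$. Then (6) and Cauchy–Schwarz give
$$2^i\tau_{i,l,j}^2\lesssim\frac{p^2}{R}\big(\Lambda(w)-\Lambda(v)\big)^2+\frac{p^2}{R^2}\sum_{v\le t<w}\|e_t\|_F^2 .$$
If they lie in different blocks, or $v=-1$, then (5) gives
$$2^i\tau_{i,l,j}^2\lesssim\big(\Lambda(v)^2+\Lambda(w)^2\big)/R.$$
Within a block $I$, the normalizer is nondecreasing, so its squared increments sum to at most $\Lambda_I^2$. Each block takes part in at most two pairs of the second kind. Hence
$$\sum_l2^i\tau_{i,l,j}^2\lesssim h^2\Big(\frac{\|e\|^2}{R^2}+\frac1R\sum_{I\text{ at level }j}\Lambda_I^2\Big).\tag{7}$$

**Step 3: summation.** In the relay of $Q$, we have $D_{i,l}=Q_w-Q_v$ and the truncation rank is $2sh$. Therefore
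$$\mathrm{tail}_{2sh}(D_{i,l})^2\le\alpha^2h\sum_j\tau_{i,l,j}^2.$$
Sum (7) over $j$ and $i$, and apply Lemma B.1. □

### B.1 PROOF OF LEMMA 2.3

Fix a rank-$r$ schedule $X$, and put $N=W-X$ and $Z=X-P$. Then $Z$ is a rank-$7rh$ schedule.

With $\theta=\frac12$, the matrix $D_{j,l}$ formed from $X$ is a linear combination of at most $2^{j+1}$ increments. Its rank is at most $2r2^j$. The corresponding tail for $W$ is thus at most $\|D_{j,l}(N)\|_F$. At each level, Jensen's inequality gives $\sum_l2^j\|D_{j,l}(N)\|_F^2\le4\|N\|^2$, the sum being over blocks inside $[0,T)$. By Lemma B.1, $\|W-P\|^2\lesssim h^2\|N\|^2$, and so $\|Z\|^2\lesssim h^2\|N\|^2$.

For sufficiently large $c_1$, Lemma B.2 now gives
$$\langle e,Z\rangle\le\frac{\alpha\mathcal M}{16}+\frac{112\,rh}\alpha\|Z\|^2\le\frac{\alpha\mathcal M}{16}+\frac\delta4\|N\|^2 .\tag{8}$$

Since $R\ge c_2\alpha h^5$, Lemma B.4 gives $\|Q-\hat Q\|^2\lesssim\|e\|^2/c_2^2+\alpha\mathcal M/c_2$. Together with Lemma B.3, for sufficiently large $c_2$,
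$$\langle e,\hat Q\rangle\ge\langle e,Q\rangle-\tfrac18\|e\|^2-2\|Q-\hat Q\|^2\ge\frac{\alpha\mathcal M}{16}-\frac14\|e\|^2 .\tag{9}$$

We have $Y-X=\hat Q+S-Z$. Combining (8), (9) and (P3),
$$\langle e,Y-X\rangle\ge-\tfrac14\|e\|^2-\tfrac\delta4\|N\|^2.$$
Substitution in (2) yields
$$\|Y-X\|^2+\tfrac12\|e\|^2\le\big(1+\tfrac\delta2\big)\|W-X\|^2 .$$
For an arbitrary sequence $V$, it follows that
$$\begin{aligned}\|Y-V\|^2-\|W-V\|^2&=\|Y-X\|^2-\|W-X\|^2-2\langle e,X-V\rangle\\&\le\tfrac\delta2\|W-X\|^2+2\|X-V\|^2\\&\le\delta\|W-V\|^2+(2+\delta)\|X-V\|^2 .\end{aligned}$$
Take the infimum over $X$. □

### B.2 PROOF OF THEOREM 2.4

Let $a_s=\sum_{t<s}\|Y_t-W^\circ_t\|_F^2$. Both runs start from zero, so Assumption 2.2 gives
$$\sum_{t<s}\|W_t-W_t^\circ\|_F^2\le\rho^2a_{s-1}.$$
The benchmark is nondecreasing in the horizon. For $1\le s\le T$, Lemma 2.3 at horizon $s$ therefore gives
$$a_s\le(1+\delta)\rho^2a_{s-1}+3\,\mathrm{OPT}_r(W^\circ),$$
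with the benchmark taken at horizon $T$. Iterating from $a_0=0$ proves the first claim. The second follows from $(1+\gamma)(1-\gamma)^2\le1-\gamma$. □

## C PROOF OF THEOREM 3.1

We hide a low-rank target behind a flat spectrum. Flat inputs also underlie the static lower bound for thresholding of Liu & Barber (2020). Here each error of the rule allows the adversary to hide a larger target in the next round.

Let $\ell=\lfloor r/2\rfloor\ge r/3$. All aggregates and exact iterates are supported on the leading $2k\times2k$ block. Write $Y'_t$ for this block of $Y_t$, and let $\varepsilon_t=\|Y_t-W_t^\circ\|_F$.

Let $\Phi_0$ be constant, equal to $I_{2k}$. Since $Y_0$ has rank at most $k$, we have $\varepsilon_0^2\ge k$.

In round $t\ge1$, use the polar decomposition to choose an orthogonal $O$ such that $O^\top Y'_{t-1}$ is symmetric and negative semidefinite. Draw a fresh, uniformly random rank-$\ell$ orthogonal projector $\Pi$ on $\mathbb R^{2k}$. Define $s\ge0$, $W_t^\circ$ and $W_t$ by
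$$s^2\ell\Big(1-\frac\ell{2k}\Big)=\rho^2\varepsilon_{t-1}^2,\qquad W^\circ_t=s\,O\Pi,\qquad W_t=\frac{s\ell}{2k}\,O .$$
Then $\|W_t-W^\circ_t\|_F=\rho\,\varepsilon_{t-1}$. Lemma A.1 gives a map of the required form with $\Phi_t(Y_{t-1})=W_t$ and $\Phi_t(W^\circ_{t-1})=W^\circ_t$.

The rule sees $W_t$, which does not depend on $\Pi$. Conditional on the past and on $Y_t$, we thus have $\mathbb E\Pi=\frac\ell{2k}I$, and
$$\mathbb E_\Pi\,\varepsilon_t^2\ge s^2\ell-\frac{s\ell}k\,\mathrm{tr}(O^\top Y'_t)+\|Y'_t\|_F^2 .$$
The quadratic form of $O^\top Y'_t$ is nonpositive on the kernel of $Y'_t-Y'_{t-1}$, which has codimension at most $k$. The symmetric part of $O^\top Y'_t$ therefore has at most $k$ positive eigenvalues. This gives $\mathrm{tr}(O^\top Y'_t)\le\sqrt k\,\|Y'_t\|_F$. Minimizing over $\|Y'_t\|_F$,
$$\mathbb E_\Pi\,\varepsilon_t^2\ge s^2\ell\Big(1-\frac\ell{4k}\Big)=\frac{1-\ell/(4k)}{1-\ell/(2k)}\,\rho^2\varepsilon_{t-1}^2\ge\Big(1+\frac r{12k}\Big)\rho^2\varepsilon_{t-1}^2 .$$
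Induction and summation prove the error bound.

The sequence with $X_0=0$ and $X_t=W^\circ_t$ for $t\ge1$ has increments of rank at most $2\ell\le r$. Hence $\mathrm{OPT}_r(W^\circ)\le\|I_{2k}\|_F^2=2k$.

For a deterministic rule, fix an outcome of the projectors whose total error is at least the stated bound. The rule produces the same run when the resulting maps are fixed in advance. □

## D COMMUNICATION AND COMPUTATIONAL OVERHEAD

We prove Theorem 2.5 by implementing (P1)–(P3) with matrix–vector products. Transposing if necessary, assume $n=d$. We use two published results.

- **Subspace iteration** (Musco & Musco, 2015, Theorem 1). With $O(s\log d)$ products with $M$ and $M^\top$, one finds an orthogonal projector $\Pi$ of rank at most $s$ such that, with probability at least $0.99$, $\|M-\Pi M\|_F\le2\,\mathrm{tail}_s(M)$ and $\|M-\Pi M\|_{\rm op}\le2\sigma_{s+1}(M)$.
- **Trace estimation** (Avron & Toledo, 2011). For a positive semidefinite $A$, the mean of $O(\log(2/\beta'))$ independent Gaussian quadratic forms $z^\top Az$ lies in $[\frac23\mathrm{tr}A,\frac43\mathrm{tr}A]$ with probability at least $1-\beta'$.

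Run subspace iteration $O(\log(2/\beta'))$ times, and let $\Pi$ project onto the sum of the resulting ranges. The matrix $[\Pi M]_s$ is the best rank-$s$ approximation of $M$ with columns in this space. So, with probability at least $1-\beta'$,
$$\|M-[\Pi M]_s\|_F\le2\,\mathrm{tail}_s(M),\qquad\|M-\Pi M\|_{\rm op}\le2\sigma_{s+1}(M).\tag{10}$$
Finding $\Pi$ and $\Pi M$ takes $O(sh\log(2/\beta'))$ products. If $s\ge d$, we instead compute $M$ with $d$ products.

**The three approximations.** The first inequality in (10) gives (P1). For (P2), estimate $\mathrm{tr}(G^\top G)^{p/2}$, multiply by $3/2$, and take the $p$-th root.

For (P3), apply (10) to $M=W_t-P_t-\hat Q_t$ with $s=2R$. Set $S_t=\mathrm{soft}_R(\Pi M)$ and $\tau=\sigma_R(\Pi M)$. The two terms of
$$e_t=(\Pi M-S_t)+(M-\Pi M)$$
have orthogonal column spaces. Consequently,
$$\langle e_t,S_t\rangle=\tau\|S_t\|_1\ge0,\qquad\|e_t\|_F^2\ge R\tau^2,\qquad\|e_t\|_{\rm op}^2\le\tau^2+4\sigma_{2R+1}(M)^2 .$$
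Since $S_t$ has rank below $R$, Weyl's inequality also gives $\|e_t\|_F^2\ge R\,\sigma_{2R}(M)^2$. Together these prove (P3).

There are $O(Th)$ calls, each with fresh randomness. Choose $\beta'$ to be $\beta$ divided by this number. All calls then succeed with probability at least $1-\beta$, and on that event Appendix B applies.

**Counting messages.** The server knows $Y$, $P$, $\hat Q$ and the normalizers. To multiply a vector by a linear combination of aggregates, or by its transpose, it broadcasts the vector. Each client applies the same combination of its own matrices $W^c_t$, and the server averages the replies. One such query gives a product with any $D_{j,l}(W)$, any accumulator $G$, or $W_t-P_t-\hat Q_t$. A product with $Q_w-Q_v$ takes $O(hp)=O(h^2)$ queries.

The relay of $Q$ dominates the cost. At level $i$, it computes one truncation of rank $2Rh2^i$ every $2^i$ rounds. Summing over levels gives
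$$O\big(Rh^5\log(2/\beta')\big)=O\big(k\log^3d\,\log(Td/\beta)\big)$$
queries per round on average. The broadcast of $Y_t-Y_{t-1}$ adds at most $2k$ vectors. □

**Computation.** In the deterministic version, the server stores $O(\log d)$ dense matrices and performs $O(\log d)$ SVDs per round. Redistribution requires the clients only to merge the modules they receive.
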